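# The Exact Value of Communication in Large-Population Task Offloading to a Bufferless Edge Server

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ devices that trade power against age of information (AoI) by sharing their tasks between local processors and a bufferless preemptive edge server (ES), whose service is exponential with rate proportional to $N$. We find the limit, as $N\to\infty$, of the least cost over all cooperative causal protocols with a given rate of delay-free broadcast. We assume that devices may resend tasks, and that their peak transmission rate grows without bound but is $o(N)$. The lower bound also holds for bounded peak rates. When communication is measured by directed information, which is the bit rate needed if many cells share the link, each bit per completed task exactly halves the energy lost to preemption at a given ES utilization. When bits are counted in a single cell, time sharing between silence and slotted one-bit busy flags is asymptotically optimal. In the same limit, fully decentralized policies are optimal among all protocols with $o(N)$ communication, and they cost at most $(1+\sqrt5)/2$ times the centralized optimum. The selfish equilibrium of the limiting mean-field game costs at most twice that optimum. Both constants are sharp.

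## I. Introduction

In multi-access edge computing (MEC), power-limited devices keep their computed results fresh by offloading tasks to a shared ES. Aggarwal et al. [1] model such a system with $N$ devices and a preemptive ES whose speed grows with $N$. To avoid communication overhead, they design fully decentralized policies through a mean-field game (MFG). They leave open how these policies compare with central optimization, and their follow-up [2] makes the comparison numerically.

The comparison does not become trivial for large $N$. The ES changes state on the time scale $1/N$, so a central controller can stop all transmitters whenever the ES is busy, while an isolated device cannot see when to stop. In this work, we ask: 1) what is the least cost at each communication rate between these two extremes, and 2) how much can be lost by not communicating at all?

*Related Work:* Hao and Duan [3] show that AoI competition has an unbounded price of anarchy when sampling costs are heterogeneous. Here, as in [1], every transmission has the same mean energy. Information-theoretic bounds on protocol overhead go back to Gallager [4], and busy tones to Tobagi and Kleinrock [5]. Limits on messages, memory and observation have been studied for load balancing [6], scheduling [7] and admission control [8]. Directed information [9] is the standard measure of rate in networked control [10].

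Our converse balances the entropy created by the dynamics against the information in the messages, an idea found in [11]. The closest work we know is that of Leighton et al. [12]. They bound the information rate of a controller by the entropy rate of the passive dynamics, and solve a two-state example in which the controller adds state-dependent jumps. In our problem the controller only sets the intensity of random arrivals, wasted arrivals cost energy, and the $N$ actuators hold private information. We also use common-information beliefs [13], belief splitting [14] and channel simulation [15].

Our contributions are as follows, all for the model of Section II with peak rate $1\ll P\ll N$. Theorem 1 separates the $N$-device problem into a single-device AoI problem and an explicit tradeoff at the ES. Suppose that each completed task is accompanied, on average, by $w$ preempted transmissions, $v$ mean service times of ES idleness, and $b$ bits of directed information. Then the tradeoff is
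$$wv\ \ge\ 2^{-b}.$$
We also find the exact region for single-cell bit counts. Theorem 2 gives the worst-case ratio to the centralized cost at every finite rate. Theorem 3 treats the limiting MFG, and shows that squaring the congestion price makes its equilibrium optimal among all protocols with $o(N)$ communication.

**Notations:** Logarithms are to base 2, and $h$ is the binary entropy function. We write $M^j=(M_1,\dots,M_j)$ and $y^+=\max\{y,0\}$.

## II. $N$-User MEC Coordination Problem

Each device has a type $\phi$ in a finite set, and the fraction of type $\phi$ converges to $\mathbb P(\phi)>0$. A type specifies $\lambda_\phi,\eta_\phi,V_\phi>0$ and $f_\phi\ge0$. Tasks arrive at device $i$ as an independent Poisson process of rate $\lambda_i$.

As in [1], the device has a transmitter and a local processor, both with exponential service. The transmitter runs at a rate $\mu_{1i}(t)\in[0,P]$ and uses power $\mu_{1i}(t)$. The processor runs at a rate $\mu_{2i}(t)\in[0,f_i]$ and uses power $\eta_i\mu_{2i}(t)^3$. An idle unit has rate zero. The device may store tasks and load a copy of any stored task into either unit at any time.

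A transmitted task enters the ES, and any task already there is discarded. The ES has exponential service, and we choose the time unit so that its rate is $N$. Results return instantly. The AoI $\Delta_i(t)$ is the time since the arrival of the newest task whose result device $i$ has. At time 0 the ES is idle, and each device holds a task of age zero together with its result.

The *private events* of a device are its task arrivals, its local and transmission completions, and the completions and preemptions of its own tasks at the ES. It observes these for free. A coordinator observes everything and may randomize privately. It broadcasts discrete messages $M_j$, without delay, at deterministic times $t_j\uparrow\infty$ that may be arbitrarily dense. All parties share a clock and unlimited initial randomness $U$.

A *protocol* specifies the times and the message rule. It also specifies each device's actions as predictable functions of $U$, the messages and that device's private events. The static policies of [1] are protocols without messages.

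Let $\mathcal H_j$ be the history of all private events up to $t_j$. We use two measures of communication over $[0,T]$:
$$R^{\rm I}_T=\frac1T\sum_{t_j\le T}I(\mathcal H_j;M_j\mid U,M^{j-1}),\qquad R^{\rm B}_T=\frac1T\sum_{t_j\le T}\mathbb E|M_j|.$$
The first is the directed information rate. For the second, the bit rate, $M_j$ is a binary word from a prefix-free code determined by $(U,M^{j-1})$. This code may consist of the empty word alone. Kraft's inequality gives $R^{\rm I}_T\le R_T^{\rm B}$.

**Problem 1 ($N$-user coordination problem).** For $\kappa\in\{{\rm I},{\rm B}\}$, find the infimum $J_N^\kappa(R,P)$ of
$$\limsup_{T\to\infty}\frac1{NT}\sum_{i=1}^N\mathbb E\int_0^T\big(\mu_{1i}+\eta_i\mu_{2i}^3+V_i\Delta_i\big)\,dt$$
over all protocols with $\limsup_T R^\kappa_T\le R$.

The case $R=0$ is fully decentralized, and the case $R=\infty$ is centralized.

## III. Communication–Cost Tradeoff

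### A. The Generic Device

An *ideal device* has the same tasks and local processor as a real one, but no transmitter. Instead it may *query* at any time, which instantly gives it the result of its newest task. It may use any randomized causal policy.

**Problem 2 (Generic device problem).** For $g>0$, find the infimum $\Psi_T(g)$ of $\frac1T\mathbb E\int_0^T(\eta_\phi\mu_2^3+V_\phi\Delta)\,dt$ over ideal policies, one per type, with at most $gT$ expected queries in $[0,T]$. Both expectations include $\phi\sim\mathbb P$. Set $\Psi(g)=\liminf_{T\to\infty}\Psi_T(g)$.

**Lemma 1.**

(a) *For $g,\epsilon>0$ there are ideal policies with long-run cost at most $\Psi(g)+\epsilon$ and at most $(g+\epsilon)\ell$ expected queries in every interval of length $\ell$. For some $0<\delta_0\le T_0$, their first query occurs by time $T_0$, and the gaps between queries lie in $[\delta_0,T_0]$.*

(b) *$\Psi_T\to\Psi$, and $\Psi$ is finite, convex and nonincreasing on $(0,\infty)$.*

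(c) *$\Psi(cg)\le\Psi(g)/c$ for $0<c\le1$.*

*Proof.* (a) Take a large $T_0$ and policies for horizon $T_0$ with at most $gT_0$ expected queries and cost at most $\Psi(g)+\epsilon/2$. Let $\delta_0$ be small and divide $T_0$. Postpone each query to the next multiple of $\delta_0$, merge coinciding queries, and add one at $T_0$. Run the processor as before. The time-average age grows by at most $\delta_0$.

Repeat this policy independently in successive periods, pretending that the newest task at the start of each period has age zero. Its true age has mean at most $1/\lambda_\phi$ and is independent of the new period. The pretence matters only until the time $\tau\le T_0$ at which a result for a newer task is first obtained or the period ends. The pretended age at time $t<\tau$ equals $t$, so the cost bound gives $\mathbb E\tau^2=O(T_0)$. Hence the extra cost per unit time is $O(T_0^{-1/2})$.

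Finally, start the first period, with a query, at a uniform time in $[0,T_0]$. The mean query density is then at most $g+1/T_0$.

(b) Randomizing between policies shows that $\Psi_T$ is convex. It is clearly nonincreasing, and periodic queries give $\Psi_T(g)\le\mathbb E[V_\phi(1/g+1/\lambda_\phi)]$. So the $\Psi_T$ are uniformly Lipschitz on compact subsets of $(0,\infty)$. By (a), $\limsup_T\Psi_T(g+\epsilon)\le\Psi(g)+\epsilon$, and convergence follows.

(c) Keep each task with probability $c$, and run a given policy with its clock and its processor slowed by the factor $c$. The query rate is multiplied by $c$, the power by $c^3$, and the age by at most $1/c$. ∎

### B. Main Result

Suppose that, per device and unit time, there are $x$ transmissions, $g$ ES completions and $r$ bits of communication. Then $x$ is also the transmit power, and $g$ is the ES utilization. The corresponding quantities per completed task are
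$$w=\frac{x-g}{g},\qquad v=\frac{1-g}{g},\qquad b=\frac rg .$$
Equivalently, $(x,g,r)=\Pi(w,v,b):=(1+w,\,1,\,b)/(1+v)$. The map $\Pi$ sends segments to segments.

Let $\nu(s)=1/(1-e^{-s})$ and $\omega(s)=s\nu(s)-1$, so that $s/2\le\omega(s)\le s$. Define
$$\mathcal S^{\rm I}=\{(w,v,b)\in\mathbb R_+^3:\ wv\ge2^{-b}\}.$$
Let $\mathcal S^{\rm B}$ be the smallest closed, convex, upward-closed set that contains
$$\text{the silent points }(w,1/w,0)\quad\text{and the flag points }\big(\omega(s),\,\omega(\tau),\,\nu(s)+\nu(\tau)\big)$$
for all $w,s,\tau>0$. Since $\nu(s)\ge1/s+1/2$ and $2^y\ge\sqrt2\,y$, we have $\omega(s)2^{\nu(s)}\ge1$. As $\mathcal S^{\rm I}$ is closed, convex and upward-closed, it follows that $\mathcal S^{\rm B}\subseteq\mathcal S^{\rm I}$.

For $0<g<1$ and $r<\infty$, let $X_r^\kappa(g)$ be the least $x$ with $(x,g,r)\in\Pi(\mathcal S^\kappa)$. This function is convex in $g$, and
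$$X_r^{\rm I}(g)=g+\frac{g^2}{1-g}\,2^{-r/g}\ \le\ X_r^{\rm B}(g)\ \le\ \frac g{1-g}.\tag{1}$$
Put $X_\infty^\kappa(g)=g$ and
$$J^\kappa(r)=\inf_{0<g<1}\big\{\Psi(g)+X_r^\kappa(g)\big\}.$$
The values $J(0)$ and $J(\infty)$ do not depend on $\kappa$.

**Theorem 1.** *Let $\kappa\in\{{\rm I},{\rm B}\}$ and $R_N/N\to r\in[0,\infty]$.*

(a) *If $P_N/N\to0$, then $\liminf_N J_N^\kappa(R_N,P_N)\ge J^\kappa(r)$.*

(b) *For each $\epsilon>0$ there is a $P_0$, independent of $N$, with $\limsup_N J_N^\kappa(R_N,P_0)\le J^\kappa(r)+\epsilon$. For $r=0$ this is achieved without any messages.*

*Hence $J_N^\kappa(R_N,P_N)\to J^\kappa(r)$ whenever $P_N\to\infty$ and $P_N/N\to0$.*

### C. Converse

For $\alpha,\beta>0$, put $k(\alpha)=\inf_{s>0}\{\nu(s)+\alpha\omega(s)\}$ and
$$\gamma^{\rm I}=\min_{z>0}(\alpha z-\log z)+\min_{z>0}(\beta z-\log z),\qquad\gamma^{\rm B}=\min\{2\sqrt{\alpha\beta},\ k(\alpha)+k(\beta)\}.$$
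A nonnegative triple lies in $\mathcal S^\kappa$ if
$$b+\alpha w+\beta v\ge\gamma^\kappa\quad\text{for all }\alpha,\beta>0.\tag{2}$$
For $\kappa={\rm I}$, letting $\alpha$ or $\beta$ grow excludes $wv=0$. The choice $\alpha=1/(w\ln2)$, $\beta=1/(v\ln2)$ then gives $b\ge-\log(wv)$.

For $\kappa={\rm B}$, the number $\gamma^{\rm B}$ is the infimum of the left side of (2) over $\mathcal S^{\rm B}$. A point outside this set is strictly separated from it by a nonnegative normal. That normal can be perturbed to a positive one, because $\mathcal S^{\rm B}\subseteq\mathbb R_+^3$.

We will obtain (2) from a potential function of the public belief that the ES is busy.

**Lemma 2.** *For each $\kappa,\alpha,\beta$ there are numbers with $\gamma_1+\gamma_2=\gamma^\kappa$ and a $C^1$ function $F:[0,1]\to[0,1]$ such that, for $0<q<1$,*
$$D_-(q):=\gamma_1-\frac{\alpha q}{1-q}\ \le\ F'(q)\ \le\ -\gamma_2+\frac{\beta(1-q)}{q}=:D_+(q).\tag{3}$$
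*For $\kappa={\rm I}$, the function $h-F$ is also concave.*

*Proof.* For $\kappa={\rm I}$, let $\gamma_1,\gamma_2$ be the two minima in $\gamma^{\rm I}$. Then $h'(q)=\log\frac{1-q}q$ satisfies (3). Let $F(0)=0$, and let $F'$ be $h'$ clipped to $[-K_0,K_0]$, where $K_0\ge\max\{|\gamma_1|,|\gamma_2|\}$. Clipping preserves (3). Both $F$ and $h-F$ are concave and vanish at 0 and 1, so $0\le F\le h\le1$.

For $\kappa={\rm B}$, choose $\gamma_1\le k(\alpha)$ and $\gamma_2\le k(\beta)$ with sum $\gamma^{\rm B}$. Since $\gamma^{\rm B}\le2\sqrt{\alpha\beta}$, we have $D_-\le D_+$. Set $F(0)=0$ and
$$F'=\max\{D_-,\min\{\sigma,D_+\}\}.$$
This derivative is bounded, continuous and nonincreasing. As $\sigma$ runs over $\mathbb R$, the value $F(1)$ moves continuously from $\int_0^1D_-=-\infty$ to $\int_0^1D_+=+\infty$. Choose $\sigma$ with $F(1)=0$. Concavity then gives $F\ge0$.

On the initial interval where $D_-\ge\sigma$, write $q=1-e^{-s}$. There
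$$F(q)=\int_0^qD_-=q\big(\gamma_1-\alpha\omega(s)\big)\le q\,\nu(s)=1.$$
By symmetry, $F\le1$ on the final interval where $D_+\le\sigma$. Between these two intervals, either of which may be empty, $F$ is affine. So $F\le1$ everywhere. ∎

**Lemma 3.** *For any protocol and horizon $T$, let $NTx$ and $NTg$ be the expected numbers of transmissions and ES completions in $[0,T]$. Then*
$$\frac{R_T^\kappa}N+\alpha(x-g)+\beta(1-g)\ \ge\ \gamma^\kappa g-C(1+x)\sqrt{\frac PN}-\frac C{NT},$$
*where $C$ depends only on $\alpha$, $\beta$ and $\max_\phi(\lambda_\phi+f_\phi)$.*

*Proof.* Let $Z_t$ indicate that the ES is busy, and let $\Lambda_t=\sum_i\mu_{1i}(t)$. Cut time into windows of length $\ell=(NP)^{-1/2}$. Let $\mathcal G_t$ be generated by $U$, the messages up to $t$, and all private events up to the start of the current window. Put $q_t=\mathbb P(Z_t=1\mid\mathcal G_t)$.

*Private information.* Let $\bar\Lambda_t$ be the total rate that the devices would use at time $t$, given the actual messages, if no private event had occurred in the current window. It is $\mathcal G_t$-measurable. Each private event affects one device's term in $\Lambda_t-\bar\Lambda_t$, by at most $P$ and for at most time $\ell$. The expected number of private events is at most $NT(\max_\phi(\lambda_\phi+f_\phi)+2x)$. Therefore
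$$\mathcal E:=\mathbb E\int_0^T|\Lambda_t-\bar\Lambda_t|\,dt\le C_1(1+x)\,P\ell\,NT.$$

*Drift.* Between message times and window boundaries, $\mathcal G_t$ is constant and
$$\dot q_t=\mathbb E[\Lambda_t(1-Z_t)\mid\mathcal G_t]-Nq_t.$$
By (3),
$$F'(q)\big[\bar\Lambda(1-q)-Nq\big]\ \ge\ \bar\Lambda\big[\gamma_1(1-q)-\alpha q\big]+N\big[\gamma_2q-\beta(1-q)\big].$$
After taking expectations we may replace $q_t$ by $Z_t$ on the right. Exchanging $\bar\Lambda$ and $\Lambda$ costs $O(\mathcal E)$ in the time integral. Flow balance gives
$$\mathbb E\!\int_0^T\! NZ=NTg,\qquad\mathbb E\!\int_0^T\!\Lambda(1-Z)=NTg+\mathbb EZ_T,\qquad\mathbb E\!\int_0^T\!\Lambda=NTx.$$
So the total expected drift of $F(q_t)$ is at least
$$NT\big[\gamma^\kappa g-\alpha(x-g)-\beta(1-g)\big]-C_2(\mathcal E+1).\tag{4}$$

*Jumps.* Each window boundary lowers $F(q_t)$ by at most 1. If a message falls on a boundary, process the boundary first. Let $q^-,q^+$ be the beliefs just before and after $M_j$, and let $\mathcal G^-$ be the conditioning field just before it.

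For $\kappa={\rm B}$, either the code consists of the empty word and $q^+=q^-$, or $|M_j|\ge1$. Thus $\mathbb E[F(q^-)-F(q^+)]\le\mathbb E|M_j|$.

For $\kappa={\rm I}$, we have $q^-=\mathbb E[q^+\mid\mathcal G^-]$, so concavity of $h-F$ gives
$$\mathbb E[F(q^-)-F(q^+)]\le\mathbb E[h(q^-)-h(q^+)]=I(Z_{t_j};M_j\mid\mathcal G^-)\le I(\mathcal H_j;M_j\mid U,M^{j-1}).$$
The last step is the chain rule, since $Z_{t_j}$ and the private events in $\mathcal G^-$ are functions of $\mathcal H_j$.

The net change of $F(q_t)$ is at most 1. Hence (4) is at most $1+T/\ell+TR_T^\kappa$. Divide by $NT$ and use $P\ell=1/(N\ell)=\sqrt{P/N}$. ∎

*Proof of Theorem 1(a).* Suppose the lower limit is $\hat J<\infty$. Along a subsequence, choose protocols and horizons $T_N\ge N$ with finite-horizon cost at most $\hat J+o(1)$ and $R^\kappa_{T_N}\le R_N+1$. The quantities $x_N,g_N$ of Lemma 3 are bounded. We may assume that they converge to $x$ and $g\le\min\{1,x\}$.

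An ideal device can imitate a uniformly chosen real device of its type. It uses its own tasks and processor, simulates the rest of the network, and queries whenever the simulated ES returns a result to it. Its age is never larger than that of the real device. Lemma 1(b) therefore gives
$$\hat J\ge x+\Psi(g+\epsilon)\quad\text{for all }\epsilon>0.$$

If $g=0$, then $\hat J\ge\Psi(0+)\ge J^\kappa(r)$ by (1). Otherwise $\hat J\ge x+\Psi(g)$. For $r=\infty$ this suffices, since $x\ge g$ and $\Psi$ is continuous at 1. For $r<\infty$, Lemma 3 and (2) give $(x,g,r)\in\Pi(\mathcal S^\kappa)$. Since $\mathcal S^\kappa\subseteq\mathcal S^{\rm I}$, this forces $g<1$, and then $x\ge X_r^\kappa(g)$. ∎

### D. Achievability

We first control the ES alone, with time rescaled so that its service rate is 1. A *scheme* on $[0,K]$ sends messages that depend only on the busy indicator, the earlier messages and fresh randomness. It sets the arrival intensity as a function of time and of the messages so far.

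For $\kappa={\rm B}$ we charge each message its length. For $\kappa={\rm I}$ we charge the relative entropy of its conditional law from a reference law that depends only on the earlier messages. In expectation, this charge bounds the corresponding term of $R_T^{\rm I}$ from above.

Call $(x,g,r)$ *attainable* if there are schemes, with intensities bounded uniformly in $K$, that have the following property from either initial state. As $K\to\infty$, the expected numbers of arrivals and completions are $(x+o(1))K$ and $(g+o(1))K$, and the expected charge is at most $(r+o(1))K$.

**Lemma 4.** *If $(x,g,r)\in\Pi(\mathcal S^\kappa)$ and $\epsilon>0$, then some attainable $(x',g',r')$ satisfies $x'\le x+\epsilon$, $|g'-g|\le\epsilon$ and $r'\le r+\epsilon$.*

*Proof.* By time sharing, the attainable set is convex, and it contains the origin. Hence the triples $(w,v,b)$ whose image has the stated property form a closed, convex, upward-closed set. (Raising $v$ moves the image toward the origin.) Three cases remain.

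*Silent points.* Use the constant intensity $w$ and no messages.

*Flag points.* A "go" slot has length $s/\Lambda$ and intensity $\Lambda$. A "wait" slot has length $\tau$ and intensity 0. After each slot, send the busy indicator as one bit, and go next if and only if the ES is idle. The possible slot ends form a locally finite deterministic set, and the code is the empty word at those that are not used.

As $\Lambda\to\infty$, completions during go slots become negligible. A cycle then has one completion, $\nu(s)$ go slots on average, and $\nu(\tau)$ wait slots on average. It has $s\nu(s)=1+\omega(s)$ expected arrivals and mean length $\tau\nu(\tau)=1+\omega(\tau)$. The renewal-reward theorem finishes this case.

*Points with $wv=2^{-b}<1$, for $\kappa={\rm I}$.* Put $a=w/(1+w)$ and $g=1/(1+v)$, so that $a<g$. Use slots of length $\delta$, with intensity $\Lambda>w$ after the message "go" and intensity 0 after "wait". We arrange that the busy probability is $a$ after "go" and $g$ after "wait". During a slot these probabilities become
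$$a^*=a+(\Lambda(1-a)-a)\delta+O(\delta^2),\qquad g^*=ge^{-\delta}.$$
For small $\delta$, both lie in $(a,g)$.

Let $q\in\{a^*,g^*\}$ correspond to the previous message, and let $p=(g-q)/(g-a)$. Send "go" with probability $pa/q$ if the ES is busy, and with probability $p(1-a)/(1-q)$ if it is idle. Since $q=pa+(1-p)g$, these probabilities lie in $(0,1)$ and restore the posteriors $a$ and $g$.

The busy indicator and the message form an irreducible four-state Markov chain. Its stationary law has these posteriors, and its go frequency $\theta$ solves $\theta(a^*-a)=(1-\theta)(g-g^*)$. With $p$ as the reference probability of "go", the stationary charge per slot is
$$\theta[h(a^*)-h(a)]+(1-\theta)[h(g^*)-h(g)].$$
Let $\delta\to0$ and then $\Lambda\to\infty$. Then $\theta\to0$, the arrival rate $\theta\Lambda$ tends to $g/(1-a)=g(1+w)$, and the completion rate tends to $g$. The charge per unit time tends to $g[h'(a)-h'(g)]=-g\log(wv)=gb$. ∎

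Next we deliver these completions to the devices that want them, without spending bits on device identities.

**Lemma 5.** *Let $(x',g',r')$ be attainable, $0<g<g'$ and $\epsilon>0$. For some fixed peak rate $P_0$, there are $N$-device protocols with communication rate at most $(r'+o(1))N$ and cost at most $x'+\Psi(g)+\epsilon+o(1)$. If $x'=g'/(1-g')$, no messages are needed.*

*Proof.* Fix $g<g_1<g_2<g'$. Each device independently runs a policy from Lemma 1(a), with query density at most $g_1$ and cost at most $\Psi(g)+\epsilon/2$. It uses its real tasks and processor, and pretends that its queries are answered.

Cut time into frames of length $\ell=N^{-1/2}$, and put $K=N\ell$. During a frame, a device transmits only copies of the task that was newest at the start of the frame. It is *served* if a copy sent in the frame is completed in the frame. In that case, all queries it made up to the start of the frame are cleared at the end of the frame. A device with an uncleared query is *pending*. Let $n_k$ be the number of pending devices at the start of frame $k$.

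Fix a small $\zeta\in(0,1)$ with $g'/(1+\zeta)>g_2$. We give two transmission rules. Under each, for large $N$ and conditionally on the past, every device pending at the start of frame $k$ is served with probability at least
$$\frac{g_2K}{\max\{n_k,\zeta N\}}.\tag{5}$$

*Rule with messages.* The coordinator announces $n=n_k$ and then runs the scheme of horizon $K$, sped up by the factor $N$. The announcements use $O(\sqrt N\log N)$ bits per unit time. The prescribed intensity is divided in shares that stay fixed during the frame. Each pending device takes the share $\chi=1/(n+\zeta^2(N-n))$, and each other device takes $\zeta^2\chi$. Since $\chi\le1/(\zeta^2N)$, the individual rates are bounded independently of $N$.

The senders of successive transmissions are i.i.d., and independent of the busy process and the messages. Let $Y$ count the completions in the frame of tasks sent in the frame. Then $\mathbb EY=(g'+o(1))K$ and $\mathbb EY^2\le K^2+K$. The service probability is
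$$1-\mathbb E(1-\chi)^Y\ge\chi\,\mathbb EY-\tfrac12\chi^2\,\mathbb EY^2\ge\chi K(g'-o(1)).$$
Since $1/\chi\le(1+\zeta)\max\{n,\zeta N\}$, this gives (5).

*Rule without messages, for $x'=g'/(1-g')$.* Each device pending at the start of the frame transmits at rate $u=x'/\zeta$ throughout the frame. The others are silent. The ES then has Poisson input, so the number $Y_i$ of completed copies of a pending device satisfies $\mathbb EY_i\ge(K-1)u/(N+un)$. Also $\mathbb E[Y_i(Y_i-1)]\le(u\ell)^2$. Hence, uniformly in $n\le N$,
$$\mathbb P(Y_i\ge1)\ge(1-o(1))\frac{Kx'}{\zeta N+x'n}\ge(1-o(1))\frac{g'K}{\max\{n,\zeta N\}},$$
which again gives (5).

*Few devices are pending.* Let $Q_k$ count the queries made in frame $k$, and let $S_k$ count the initially pending devices served in it. For $\ell<\delta_0$, $Q_k$ is a sum of independent Bernoulli variables, and $\mathbb EQ_k\le(g_1+o(1))K$. Both counts have second moment $O(K^2)$. Put $y_k=(n_k-\zeta N)^+$. Since $n_{k+1}\le n_k-S_k+Q_k$,
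$$y_{k+1}^2\le y_k^2+2y_k(Q_k-S_k)+(Q_k-S_k)^2 .$$
By (5), $\mathbb E[y_kS_k]\ge g_2K\,\mathbb Ey_k$. Since $y_k\le N$ and $\operatorname{Var}Q_k=O(K)$,
$$\mathbb E[y_kQ_k]\le(g_1+o(1))K\,\mathbb Ey_k+O(N\sqrt K).$$
Summing over $k$ shows that the long-run mean of $y_k$ is $O(N/\sqrt K+K)=o(N)$. So the long-run fraction of pending devices is at most $\zeta+o(1)$. The transmit power is $x'+o(1)$ under the first rule, and at most $u(\zeta+o(1))=x'+o(1)$ under the second.

*Age.* A device that is not pending has at most its ideal age. To bound the age in general, let $t>T_0+2z$, and note that some query occurs in $[t-z-T_0,\,t-z]$. If $\Delta_i(t)>T_0+2z$, then either no task arrived in the $z$ time units before this interval, or that query is still uncleared at $t$. By (5), each complete frame clears it with probability at least $g_2\ell$. Hence
$$\mathbb P(\Delta_i(t)>T_0+2z)\le e^{-\lambda_iz}+e^{-g_2(z-2\ell)}.$$
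Thus $\mathbb E\Delta_i(t)^2\le C_3$ for large $N$, with $C_3$ independent of $t$, $N$ and $\zeta$. By the Cauchy–Schwarz inequality, pending periods add at most $\max_\phi V_\phi\sqrt{C_3(\zeta+o(1))}$ to the cost. Choose $\zeta$ so that this is below $\epsilon/2$. ∎

*Proof of Theorem 1(b).* Fix $g\in(0,1)$. For $0<r<\infty$, apply Lemma 4 to $(X_r^\kappa(g),g,r)$, and time-share slightly with the origin so that $r'<r$. Lemma 5 and the continuity of $\Psi$ bring the cost below $\Psi(g)+X_r^\kappa(g)+\epsilon/2$. For $r=\infty$, use a flag point with $\omega(\tau)=(1-g)/g$ and small $s$. For $r=0$, use the rule without messages. Finally, choose $g$ nearly optimal. ∎

### E. Cells That Share a Broadcast Link

Directed information becomes an actual bit count when the link is shared. Consider $m$ cells, each a copy of the $N$-device system, with one coordinator and one binary broadcast link. Measure both cost and bit rate per cell.

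**Proposition 1.** *With the bit rate per cell in place of the directed information rate, Theorem 1(a) for $\kappa={\rm I}$ holds for any number of cells. Theorem 1(b) for $\kappa={\rm I}$ holds if $m$ is sufficiently large for each $N$.*

*Proof.* Let $\xi_c$ be the independent Poisson noise that drives cell $c$. The history $\mathcal H_j^c$ of that cell is a function of $(\xi_c,U,M^{j-1})$. By the chain rule and independence,
$$\sum_c\sum_{j\le n}I(\mathcal H_j^c;M_j\mid U,M^{j-1})\le\sum_cI(\xi_c;M^n\mid U)\le H(M^n\mid U)\le\sum_{j\le n}\mathbb E|M_j|.$$
Each cell sees a single-cell protocol, with the other cells acting as the coordinator's private randomness. Lemma 3 is linear in $(x,g,R_T^{\rm I})$, so it can be averaged over cells. The converse follows as before, with the ideal device imitating a random cell.

For achievability, we use the conditional strong functional representation lemma [15, Thm. 1 and Sec. III]. Suppose that both ends know $W$ and share fresh randomness, and that the encoder sees $X$. Then the decoder can be made to produce $Y$ with a prescribed law given $(X,W)$, using a prefix-free code of mean length at most $I+\log(I+1)+5$, where $I=I(X;Y\mid W)$.

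Run the protocol of Lemma 5 independently in each cell, and apply this result to the vector of all $j$th messages. If $I_j$ is the single-cell information at that time, the length per cell is at most $I_j+(\log(mI_j+1)+5)/m$. For fixed $N$, both $I_j$ and the density of message times are bounded, so the overhead vanishes as $m\to\infty$. ∎

## IV. Price of Decentralization and the Mean-Field Game

We now compare the limiting costs of Theorem 1 with the centralized value $J(\infty)$.

**Theorem 2.** *For $0\le r<\infty$, the supremum of $J^\kappa(r)/J(\infty)$ over all populations is the unique $\Gamma=\Gamma^\kappa(r)>1$ with $X_r^\kappa(1/\Gamma)=\Gamma$. In particular:*

(a) *$\Gamma^{\rm I}(r)$ solves $(\Gamma-1)^2(\Gamma+1)=2^{-r\Gamma}$, so $\Gamma^{\rm I}(r)-1\le2^{-(r+1)/2}$.*

(b) *$\Gamma^{\rm I}(0)=\Gamma^{\rm B}(0)=(1+\sqrt5)/2$.*

(c) *$1/(4r+2)\le\Gamma^{\rm B}(r)-1\le2/r$ for $r>0$.*

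*Proof.* Write $X=X_r^\kappa$. It is convex and positive, and by (1) it tends to 0 as $g\downarrow0$ and to $\infty$ as $g\uparrow1$. So there is a unique $c=1/\Gamma$ with $cX(c)=1$. For every $g\in(0,1)$, Lemma 1(c) and convexity give
$$J^\kappa(r)\le\Psi(cg)+X(cg)\le\Psi(g)/c+gX(c)=\Gamma\,(\Psi(g)+g).$$

For sharpness, take one type with $f=0$ and $V=2A$. A path with $Q$ queries has integrated age at least $T^2/(2(Q+1))$. Jensen's inequality and periodic queries then give
$$A/g\le\Psi(g)\le A/g+2A/\lambda.\tag{6}$$
Choose $A>0$ so that $A/c^2$ is a subgradient of $X$ at $c$. Then $c$ minimizes $A/g+X(g)$, and so $J^\kappa(r)\ge\Gamma(A+1)$. On the other hand, $J(\infty)\le A+1+2A/\lambda$. Let $\lambda\to\infty$.

Parts (a) and (b) follow from (1). For (c), the defining equation says that $\Gamma^2-1$ is the least $w$ with $(w,\Gamma-1,r\Gamma)\in\mathcal S^{\rm B}$. The flag point with $w=v=2/r$ has $b\le r(1+2/r)$, because $\omega(s)\le s$. This gives $\Gamma\le1+2/r$.

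Since $\nu(s)\ge1/(2\omega(s))$, all silent and flag points satisfy $(w+v)(b+1)\ge2$. This condition defines a closed, convex, upward-closed set, so it holds on $\mathcal S^{\rm B}$. Hence $(\Gamma-1)(\Gamma+2)(r\Gamma+1)\ge2$. As $\Gamma\le\Gamma^{\rm B}(0)<2$, the lower bound follows. ∎

Next we consider selfish devices. Without messages and at a constant ES load $\rho$, a transmission succeeds with probability $1/(1+\rho)$, so a query costs $1+\rho$ units of energy. Put $\Psi(0)=\Psi(0+)$. For $k\in\{1,2\}$, call $(g,\rho)\in[0,1)\times\mathbb R_+$ a *$k$-equilibrium* if it satisfies:

1. Optimality: $g$ minimizes $\Psi(y)+(1+\rho)^k\,y$ over $y\ge0$.
2. Consistency: $\rho=g/(1-g)$.

Its cost is $\Psi(g)+\rho$. The case $k=1$ is the selfish MFG of [1], with causal policies in place of static ones and with no peak-rate limit.

**Theorem 3.** *For $k=1,2$ there is exactly one $k$-equilibrium. The 2-equilibrium has cost $J(0)$. The 1-equilibrium has cost at most $2J(\infty)$, and the constant 2 is sharp.*

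*Proof.* We use the classical potential and marginal-cost arguments for congestion [16]. By convexity, the two conditions hold exactly when $g$ minimizes $\Psi(g)+\int_0^g(1-y)^{-k}dy$ on $[0,1)$. This function is strictly convex, lower semicontinuous and unbounded near 1, so it has a unique minimizer. For $k=2$ the integral equals $g/(1-g)$, and the minimum is $J(0)$.

For $k=1$, consistency gives $(1+\rho)g=\rho$. Comparing $g$ with any $y<1$ yields $\Psi(g)+\rho\le\Psi(y)+y+\rho$. Hence $\Psi(g)\le J(\infty)$. If $g>0$, comparing $g$ with $cg$ and using Lemma 1(c) yields $\Psi(g)+\rho\le\Psi(g)/c+c\rho$. Letting $c\uparrow1$ gives $\rho\le\Psi(g)$, which is trivial for $g=0$. So the cost is at most $2J(\infty)$.

For sharpness, let $\lambda\to\infty$ in (6). The potentials converge uniformly, so the equilibrium tends to the solution of $A/g^2=1/(1-g)$. Its cost tends to $2A/g\ge2A$, while $J(\infty)\le A+1+o(1)$. Now let $A\to\infty$. ∎

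## V. Numerical Results

The table lists the root in Theorem 2(a). Here $r$ is the directed information in bits per mean ES service time.

| $r$ | 0 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|
| $\Gamma^{\rm I}(r)$ | 1.618 | 1.398 | 1.274 | 1.141 | 1.039 |

In the limit of Theorem 1, eight such bits bring every population within 4% of the centralized cost. The two measures differ greatly at high accuracy. By Theorem 2, a guarantee of 0.1% needs at most 19 bits of directed information per service time, but at least 249 bits on a single-cell link.

## VI. Discussion and Conclusion

We have determined the least cost of timely offloading at every communication rate, for a bufferless exponential ES, many devices that can resend tasks, and peak rates $1\ll P\ll N$. In this regime, $o(N)$ bits per unit time have no asymptotic value, which gives the fully decentralized approach of [1] a matching converse. The remaining gap to central control can be as large as the golden ratio. Its worst case closes exponentially in the directed information rate and inversely in the single-cell bit rate.

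For a fixed peak rate, our lower bound remains valid, but we match it only as that rate grows. Theorem 3 concerns the limiting game, and makes no claim about finite-$N$ Nash equilibria or about the equilibria of the static game in [1]. The exact tradeoff with small peak rates, with a buffer at the ES, or with delayed broadcasts remains open.

## References

[1] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, S. Ulukus, and T. Başar, "Fully decentralized task offloading in multi-access edge computing systems," arXiv:2404.02898, 2024.

[2] S. Aggarwal, M. A. uz Zaman, M. Bastopcu, S. Ulukus, and T. Başar, "Distributed offloading in multi-access edge computing systems: A mean-field perspective," arXiv:2501.18718, 2025.

[3] S. Hao and L. Duan, "Regulating competition in age of information under network externalities," arXiv:1904.01841, 2019.

[4] R. G. Gallager, "Basic limits on protocol information in data communication networks," *IEEE Trans. Inf. Theory*, vol. 22, 1976.

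[5] F. A. Tobagi and L. Kleinrock, "Packet switching in radio channels: Part II," *IEEE Trans. Commun.*, vol. 23, 1975.

[6] D. Gamarnik, J. N. Tsitsiklis, and M. Zubeldia, "Delay, memory, and messaging tradeoffs in distributed service systems," *Stochastic Systems*, vol. 8, 2018.

[7] K. Xu and Y. Zhong, "Information and memory in dynamic resource allocation," arXiv:1904.08365, 2019.

[8] R. Hassin and L. Ravner, "Using memory to control admission to unobservable queues," arXiv:2606.02464, 2026.

[9] J. L. Massey, "Causality, feedback and directed information," in *Proc. ISITA*, 1990.

[10] V. Kostina and B. Hassibi, "Rate-cost tradeoffs in control," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[11] H. Touchette and S. Lloyd, "Information-theoretic limits of control," *Phys. Rev. Lett.*, vol. 84, 2000.

[12] M. P. Leighton, J. M. Betancourt, T. Emonet, B. B. Machta, and M. C. Abbott, "Passive entropy rate bounds the information required for feedback control," arXiv:2607.16639, 2026.

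[13] A. Nayyar, A. Mahajan, and D. Teneketzis, "Decentralized stochastic control with partial history sharing: A common information approach," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[14] R. J. Aumann and M. Maschler, *Repeated Games with Incomplete Information*. MIT Press, 1995.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," arXiv:1701.02827, 2017.

[16] M. Beckmann, C. B. McGuire, and C. B. Winsten, *Studies in the Economics of Transportation*. Yale University Press, 1956.
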